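# The Bayesian Price of PAC Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration in reinforcement learning can be judged by counting the steps on which an agent falls $\epsilon$ short of the optimal policy of the true MDP (the PAC-MDP criterion), or of the optimal Bayesian policy (the near-Bayesian criterion). We ask how small both counts can be for the same agent. With effective horizon $H$, we prove that holding the first count to $m$ can force the second to be of order $|S||A|H^3/(\epsilon\ln m)^2$. This holds for every algorithm, even with unlimited computation and a correct prior. We also give an algorithm that attains the bound, up to logarithmic factors independent of $m$, when each action has boundedly many possible outcomes. In particular, an agent that is $\epsilon$-close to the Bayesian policy on *every* step can learn the true MDP, but its optimal worst-case sample complexity is $\exp(\tilde\Theta(H/(1+\epsilon)))$.

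## 1. Introduction

There are two standard accounts of how much a learning agent should explore. The Bayesian agent gathers information only when it expects to be repaid within its horizon. The PAC-MDP agent continues until it is nearly optimal in the environment it actually faces. Kolter and Ng (2009) connected the two by counting an algorithm's mistakes relative to the Bayesian policy, and argued that this criterion permits greedier behavior than any PAC-MDP algorithm can afford. Their formal separation, however, covers only algorithms that add a bonus to an empirical estimate. It does not exclude an algorithm that is PAC-MDP and also nearly Bayes-optimal at all times.

Such an algorithm seems easy to build: act as a Bayesian, and take an exploratory action with probability so small that its expected cost is below $\epsilon$. In this paper we show that this idea fails in MDPs, and so does every alternative. An experiment may require many costly steps, and the near-Bayesian criterion is applied afresh at each of them. An agent that always satisfies it must keep abandoning the experiment, and completes it with exponentially small probability. We determine the resulting trade-off between the two criteria, from polynomial sample complexity up to the point where Bayesian mistakes disappear.

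Section 2 defines the two criteria and reviews earlier work. Section 3 presents the algorithm and the results, and Section 4 proves them, with the lemmas proved in the appendix. Section 5 works through a small example, and Section 6 concludes.

## 2. Preliminaries

An MDP has finite state and action sets $S$ and $A$ with $|A|\ge2$, known rewards $R\in[0,1]$, unknown transitions $P$, and a discount factor $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. For a pair $x=(s,a)$, we write $P_x$ for the next-state distribution and $P_xv$ for the mean of a function $v$ under it. We fix $0<\epsilon\le H$ and set
$$Z=|S||A|H^2/\epsilon .$$
The agent runs without resets. Its history $\mathcal F_t$ consists of the trajectory up to $s_t$ and the coins it flipped at earlier steps. We write $\mathcal A_t$ for the policy it follows from that history onward.

### 2.1. Bayesian Reinforcement Learning

A belief $b$ is a product of Dirichlet distributions with counts $\alpha(x,s')\ge0$ and totals $\alpha_0(x)>0$. A zero count rules out a transition. Let $d\le|S|$ be the largest number of successors that the prior $b_0$ allows for any pair. The symbols $\Pr$ and $E$ refer to the experiment in which $P$ is drawn from $b_0$, and $E_t=E[\,\cdot\mid\mathcal F_t]$. A subscript $P$ indicates a fixed MDP.

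Let $V^\pi(b,s)=E_{P\sim b}V_P^\pi(s)$. Let $V^\star(b,s)$ and $Q^\star(b,s,a)$ be the optimal Bayesian values over history-dependent policies. Since knowing the MDP can only help,
$$V^\star(b,s)\le E_{P\sim b}V_P^\star(s). \tag{1}$$
The *gap* of the action taken at time $t$ is $g_t=V^\star(b_t,s_t)-Q^\star(b_t,s_t,a_t)\in[0,H]$. Telescoping Bellman's equation gives
$$\ell_t:=V^\star(b_t,s_t)-V^{\mathcal A_t}(b_t,s_t)=E_t\sum_{j\ge0}\gamma^jg_{t+j}. \tag{2}$$
Step $t$ is a **Bayesian mistake** if $\ell_t>\epsilon$.

Kolter and Ng (2009) introduced this criterion for finite horizons, and bounded the mistakes of their algorithm BEB by $\tilde O(|S||A|H^6/\epsilon^2)$. Araya-López et al. (2012) formulated the discounted version, and obtained $\tilde O(|S||A|H^4/\epsilon^2)$ with the algorithm BOLT.

### 2.2. PAC-MDP Reinforcement Learning

Step $t$ is a **PAC mistake** if $V_P^\star(s_t)-V_P^{\mathcal A_t}(s_t)>\epsilon$ (Kakade, 2003). An algorithm is *$(m,\delta)$-PAC* if, in every MDP allowed by the prior, it makes more than $m$ PAC mistakes with probability at most $\delta$. It is *$(m,\delta)$-PAC on average* if this holds for $P\sim b_0$. PAC-MDP algorithms are those with polynomial $m$. For $d=2$, the minimax value of $m$ is $\tilde\Theta(|S||A|H^3/\epsilon^2)$ (Lattimore & Hutter, 2012).

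The exact Bayesian policy can stop learning too early to be PAC-MDP (Rothschild, 1974; Li, 2009). Kolter and Ng proved the same for bonuses of size at most $\beta/n^p$, where $n$ is the visit count, $p>1/2$ and $\beta$ is fixed. The decay rate does not settle the matter, however: Lee and Oh (2025) obtain episodic PAC guarantees from a $\beta/n$ bonus with $\beta$ proportional to $1/\epsilon$. Kawaguchi and Sato (2013) propose a bonus that aims at Bayesian behavior under good priors and PAC-MDP behavior under misspecified ones. We know of no earlier lower bound on the Bayesian mistakes of arbitrary PAC-MDP algorithms.

Related constraints appear in incentivized exploration (Mansour et al., 2015; Simchowitz & Slivkins, 2021) and conservative exploration (Li et al., 2023). We borrow from this work the idea of diluting exploration with a default policy. Those constraints are imposed once per round or episode, whereas ours applies after every history.

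## 3. An Interrupted Optimistic Algorithm and Theoretical Results

Our algorithm runs a standard optimistic policy and interrupts it at random. It takes a target $m$ and a confidence $\delta\le1/2$. It queries exact Bayesian values, so it shows what is achievable in principle; we do not claim that it is computationally efficient.

For large absolute constants $C'$ and $C$, chosen in that order, set
$$N=\lceil(Z/\delta)^C\rceil,\quad T=\lceil H\ln(N+1)\rceil,\quad \iota=C'\ln N,\quad \rho=N^{-1/3},\quad \nu=\frac{\epsilon}{4TH}.$$
Assume $m\ge N^{34}$, and let
$$k=\ln m-2\ln N,\qquad \Delta=\frac{\epsilon k}{32\ln N}\ge\epsilon .$$
If $k\ge T\ln(1+4H/\epsilon)$, use $\Delta=H$ instead.

**The optimistic policy.** Let $n(x)$ be the number of visits to $x$, capped at $N$. Let $\hat P_x$ be the empirical distribution of the first $n(x)$ outcomes, or the prior mean if there are none. With $w(x)=\iota/(n(x)+1)$, define
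$$B_x(v)=\min_{0<\theta\le1/(2H)}\left\{\theta\operatorname{Var}_{\hat P_x}(v)+w(x)/\theta\right\}.$$
The policy $\pi$ is greedy for the greatest solution in $[0,H]^S$ of
$$\bar V(s)=\max_a\min\left\{H,\ R(s,a)+\gamma\hat P_{s,a}\bar V+\gamma B_{s,a}(\bar V)\right\}. \tag{3}$$
As in Kearns and Singh (2002), a pair is *unknown* if $n(x)<N$. A state is *settled* if $\pi$, started there in the model $\hat P$, uses an unknown pair within $T$ steps with probability at most $2\rho$.

**Outside a trial,** the agent recomputes $\pi$. If $s_t$ is settled, it plays $\pi(s_t)$. Otherwise we call the step an *attempt*: with probability $1/H$ the agent begins a trial at this step, and with the remaining probability it plays a Bayes-optimal action.

**In a trial,** the agent freezes $\pi$ and sets $q=1$. It then repeats the following for at most $T$ steps. Let $g$ be the gap of $\pi(s_t)$, let $r=1/(1+4g/\epsilon)$, and let $\lambda=V^\star(b_t,s_t)-V^\pi(b_t,s_t)$.

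- If $\lambda\le\Delta$ and $qr\ge e^{-k}$, then with probability $r$ it plays $\pi(s_t)$ and sets $q\leftarrow qr$.
- Otherwise the step is a *checkpoint*. With probability $\nu e^{-k}/q$ the agent *commits*: it follows $\pi$ for the next $T$ steps, including this one, and then ends the trial.

If either coin fails, the agent plays a Bayes-optimal action and ends the trial. Note that $q\ge e^{-k}$ throughout.

**Theorem 1.** *There is an absolute constant $C_1$ such that the following holds, with $\Lambda=\ln(Z/\delta)$. For every $m\ge(Z/\delta)^{C_1}$, the algorithm is $(m,\delta)$-PAC, and with probability at least $1-\delta$ under the prior it makes at most*
$$C_1\Lambda^5\,|S||A|\left(\frac{H^3}{(\epsilon\ln m)^2}+\frac{dH^2}{\epsilon\ln m}\right)$$
*Bayesian mistakes. If also $\ln m\ge C_1\Lambda^2H/(1+\epsilon)$, then with that probability it makes none.*

This is a poor rate of exchange: to divide the leading term by four, we must square $m$. Our main result is that no algorithm does substantially better.

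**Theorem 2.** *There are absolute constants $c_0,c_1,C_0>0$ such that the following holds. Suppose that $|S|\ge4H$, $m\ge Z$ and $\ln m\le c_0H/(1+\epsilon)$. Then there are rewards and a Dirichlet prior with $d=2$ for which every $(m,1/10)$-PAC algorithm makes at least*
$$c_1\frac{|S||A|H^3}{(\epsilon\ln m)^2}$$
*Bayesian mistakes, with probability at least $2/3$ under the prior. The same holds for every algorithm that is $(m,Z^{-C_0})$-PAC on average.*

For bounded $d$, and more generally for $d\le H/(\epsilon\ln m)$, the two bounds agree on their common range up to $O(\Lambda^5)$. This factor does not depend on $m$, so the dependence on $\ln m$ is sharp. The last sentence of Theorem 2 shows that the conflict persists when both criteria are evaluated under the same, correct prior.

The two ends of the range deserve comment. First, suppose that we require no Bayesian mistakes at all, with probability $9/10$. When $|S|\ge4H$ and $\ln Z\le c_0H/(1+\epsilon)$, the theorems show that the best worst-case sample complexity is
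$$m=\exp\left(\tilde\Theta\left(\frac H{1+\epsilon}\right)\right).$$

Second, suppose that $m$ is polynomial. Theorem 2 then forces $\tilde\Omega(|S||A|H^3/\epsilon^2)$ Bayesian mistakes, as many as the entire minimax PAC sample complexity. An efficient algorithm can avoid this cost by giving up the PAC guarantee. A short variation on Kolter and Ng's analysis shows this for their own algorithm.

**Proposition 3.** *Discounted BEB, with bonus $2H^2/(1+\alpha_0(x))$ and values truncated at $H$, makes at most $8|S||A|H^3(1+\ln(8H^3/\epsilon))/\epsilon$ Bayesian mistakes in expectation under the prior.*

On the domains of Theorem 2, BEB therefore beats *every* PAC-MDP algorithm by a factor of $\tilde\Omega(1/\epsilon)$. This is an algorithm-independent form of the separation that Kolter and Ng proposed.

## 4. Proofs of the Main Results

Both proofs rest on one fact. Without making a Bayesian mistake, an agent can complete an experiment of total cost $\Gamma$ with probability $e^{-O(\Gamma/\epsilon)}$, and if the cost is spread over many steps it can do no better. An agent with $m$ steps to spare can therefore perform experiments of cost up to about $\epsilon\ln m$ without mistakes. It must make mistakes to learn the MDP to that accuracy, which takes about $|S||A|H^3/(\epsilon\ln m)^2$ steps.

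We repeatedly use the maximal inequality: a nonnegative supermartingale with initial mean $y$ ever reaches $y'$ with probability at most $y/y'$.

### 4.1. Proof of Theorem 1

By taking $C$ large, we may assume that each fixed polynomial in $|S|,|A|,H,1/\epsilon,1/\delta$ and $\ln N$ that appears below is at most $N^{0.01}$.

Call the data *valid* for $P$ if, for all $x$ and $s'$, with $w=w(x)$,
$$\begin{aligned}|(\hat P_x-P_x)V_P^\star|&\le\sqrt{w\operatorname{Var}_{\hat P_x}(V_P^\star)}+Hw,\\ |\hat P_x(s')-P_x(s')|&\le\sqrt{wP_x(s')}+w.\end{aligned} \tag{4}$$
With probability $1-\eta$, the average of $n\ge2$ i.i.d. variables in $[0,1]$ is within $O(\sqrt{\sigma^2\ln(2/\eta)/n}+\ln(2/\eta)/n)$ of its mean. Here $\sigma^2$ may be the true variance (Bernstein's inequality) or the empirical variance (Maurer & Pontil, 2009, Theorem 4). For $n\le1$, (4) is trivial. By a union bound over pairs, successors and $n\le N$, the event $\mathcal G$ that the data are always valid satisfies $\Pr_P(\mathcal G^c)\le1/N$.

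The first lemma bounds the loss of the optimistic policy. It adapts the variance analysis of Azar et al. (2017) and the monotone bonuses of Zhang et al. (2021). For a trajectory $x_0,x_1,\dots$ of $\pi$ from $s$, with the counts held fixed, let
$$\xi=\min\Big\{1,\sum_{j<T}\frac1{n(x_j)+1}\Big\},\qquad J=E_P\,\xi .$$

**Lemma 4.** *If the data are valid for $P$, then*
$$V_P^\star(s)-V_P^\pi(s)=O\big(H\sqrt{\iota J}+dH\iota J\big). \tag{5}$$
*If $s$ is settled, this loss is at most $\epsilon/(4H)$. If not, $\pi$ uses an unknown pair within $T$ steps with probability at least $\rho$ in $P$.*

The second lemma says that a policy whose expected loss stays small rarely accumulates large gaps. It is a discounted form of the lemma of Khas'minskii (1959).

**Lemma 5.** *Draw $P$ from a belief and follow a fixed policy $\pi$, updating the belief. Let $g_j$ be the gaps, let $\lambda_j=V^\star(b_j,s_j)-V^\pi(b_j,s_j)$, and let $\tau$ be the smaller of $T$ and the first $j$ with $\lambda_j>\Delta$. Then*
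$$\Pr\Big(\sum_{j<\tau}g_j>8\Delta\ln N\Big)\le N^{-2}.$$

*Proof (of Theorem 1).* By the maximal inequality, with probability at least $1-4H^2/(\epsilon N)\ge1-\delta/8$,
$$\Pr(\mathcal G^c\mid\mathcal F_t)\le\frac\epsilon{4H^2}\quad\text{for all }t. \tag{6}$$
The same statement holds with $\Pr_P$ in place of $\Pr$.

*The number of attempts.* At the start of a trial, draw in advance the trajectory that $\pi$ would generate without interruption. This trajectory determines all the coin biases. If it contains a checkpoint, the agent commits with probability exactly $q\cdot\nu e^{-k}/q=\nu e^{-k}$. If it does not, the agent completes all $T$ steps with probability at least $e^{-k}$. In both cases, the first $T$ steps are executed with probability at least $\nu e^{-k}$.

By Lemma 4, an attempt made with valid data therefore leads to a sample of an unknown pair with probability at least $\rho\nu e^{-k}/H$. There are at most $|S||A|N$ such samples. Hence the total number $X$ of attempts satisfies
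$$E_P[\mathbf 1_{\mathcal G}X]\le\frac{|S||A|NHe^k}{\rho\nu}\le M:=N^{3/2}e^k. \tag{7}$$

*PAC mistakes.* Let $\chi_t$ indicate that step $t$ is an attempt or belongs to a trial, so that $\sum_t\chi_t\le2TX$. By Lemma 4,
$$V_P^\star(s_t)-Q_P^\star(s_t,a_t)\le\frac\epsilon{4H}+H\mathbf 1_{\mathcal G^c}+H\mathbf 1_{\mathcal G}\chi_t .$$
Apply (2) and (6) in the fixed MDP $P$. The loss at time $t$ is then at most $\epsilon/2+y_t$, where
$$y_t=H\,E_P\Big[\mathbf 1_{\mathcal G}\sum_j\gamma^j\chi_{t+j}\,\Big|\,\mathcal F_t\Big].$$
By (7), $E_P\sum_ty_t\le2TH^2M$. So the expected number of steps with $y_t>\epsilon/2$ is at most $4TH^2M/\epsilon\le\delta m/2$, since $m=N^2e^k$. Markov's inequality shows that the algorithm is $(m,\delta)$-PAC.

*Bayesian mistakes occur only during commitments.* In a trial that has not committed, the expected sum of its remaining gaps is at most $\epsilon/4$. At a checkpoint this sum is at most $\nu TH=\epsilon/4$. At any other step, backward induction bounds it by $r(g+\epsilon/4)=\epsilon/4$.

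Now suppose that (6) holds and that no commitment is in force at time $t$. We bound the contributions to (2).

- The current trial, if there is one, contributes at most $\epsilon/4$.
- Later trials contribute at most $\sum_j\gamma^j(1/H)(\epsilon/4)=\epsilon/4$.
- By (1) and Lemma 4, a settled step $t+j$ outside a trial has gap at most $\epsilon/(4H)+H\Pr(\mathcal G^c\mid\mathcal F_{t+j})$. These steps contribute at most $\epsilon/4+H^2\Pr(\mathcal G^c\mid\mathcal F_t)\le\epsilon/2$.

All other steps have gap zero, so $\ell_t\le\epsilon$. Each commitment thus causes at most $T$ mistakes, and it remains to count commitments. If $k\ge T\ln(1+4H/\epsilon)$, there are no checkpoints and we are done. Assume otherwise.

*Commitments with $\lambda\le\Delta$.* At such a checkpoint $qr<e^{-k}$. The gaps of $\pi$ up to and including this step must then sum to more than $\epsilon k/4=8\Delta\ln N$. By Lemma 5, an attempt leads to such a commitment with conditional probability at most $\nu e^{-k}N^{-2}$. By (7), $X\le8M/\delta$ except with probability $\delta/8+1/N$. The probability that any of the first $8M/\delta$ attempts leads to such a commitment is at most $8N^{-1/2}/\delta\le\delta/8$. So there are none, except with probability $\delta/2$.

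*Commitments with $\lambda>\Delta$.* Consider those made at a time $t$ at which the inequality in (6) holds. Let $\xi_i$ be the value of $\xi$ over the $T$ steps of the $i$th one, computed with the counts from the start of its trial. Let $\bar J$ be its conditional mean at the moment of commitment. By (1), (5) and Jensen's inequality,
$$\Delta<\lambda\le\epsilon/(4H)+O\big(H\sqrt{\iota\bar J}+dH\iota\bar J\big).$$
Since $\Delta\ge\epsilon$, it follows that $\bar J\ge\mu$ for a number $\mu\ge8T/N$ with
$$1/\mu=O\big(H^2\iota/\Delta^2+dH\iota/\Delta\big).$$
Because $e^{-\xi}\le1-\xi/2$ on $[0,1]$, the process $\exp(j\mu/2-\sum_{i\le j}\xi_i)$ is a supermartingale, stopped if the commitments run out. With probability $1-\delta/8$, every $j$ that is reached therefore satisfies
$$\sum_{i\le j}\xi_i\ge j\mu/2-\ln(8/\delta).$$

For an upper bound, let $\Phi=\sum_x\ln(1+n(x))\le|S||A|\ln(N+1)$. Pairs with $n(x)>N-T$ contribute at most $2T/N\le\mu/4$ to the sum defining $\xi_i$. If the other pairs contribute $y$, the trial increases $\Phi$ by at least
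$$\ln(1+y)\ge\min\{1,y\}/2\ge(\xi_i-\mu/4)/2 .$$
Thus $\sum_{i\le j}\xi_i\le2|S||A|\ln(N+1)+j\mu/4$. Together the two bounds give $j=O(|S||A|\Lambda/\mu)$.

Multiplying by $T$ and using $k\ge\frac12\ln m$ gives the stated number of mistakes, and the failure probabilities sum to less than $\delta$. Finally, suppose that $\ln m\ge C_1\Lambda^2H/(1+\epsilon)$. If $\epsilon<1$, we are in the case with no checkpoints. If $\epsilon\ge1$, then $\Delta\ge H$, so $\lambda>\Delta$ is impossible. □

### 4.2. Proof of Theorem 2

The domain is a bandit at the end of a toll corridor. Set
$$h=\lfloor H/2\rfloor,\qquad D=\lfloor\log_2(|S|/4)\rfloor,\qquad \kappa=\frac{400\,\epsilon\ln m}H .$$
For small enough $c_0$, the hypotheses imply
$$H\ge1000,\qquad \kappa\le10^{-3},\qquad \ln m\le H/100,\qquad D+1\le h .$$
We subtract $1/2$ from all rewards, which changes neither kind of mistake. The agent starts at $z_0$.

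- **Corridor.** At each of $z_0,\dots,z_{2h-1}$, the action *go* has reward $-\kappa$ and advances one state. All other actions have reward $0$ and return to $z_0$.
- **Arms.** The corridor leads to the root of a binary tree of depth $D$, which the agent descends deterministically, choosing its branch, with reward $0$. Each action at a leaf is an *arm*, also with reward $0$. There are $K=2^D|A|\ge|S||A|/8$ arms.
- **Payoffs.** With probability $p_i$, arm $i$ enters a chain of $h$ states with reward $1/2$ each. Otherwise it enters a chain of $h$ states with reward $-1/2$ each. All arms share these two chains, and both chains return to $z_0$.

This uses at most $2H+|S|/2\le|S|$ states, and any others are unreachable. Deterministic transitions have a single positive prior count. The $p_i$ are independent $\mathrm{Beta}(n_0,n_0)$ variables with $n_0=\lceil\kappa^{-2}\ln Z\rceil$.

Call $P$ *ordinary* if $|p_i-1/2|\le\kappa$ for all $i$. Call a belief *calm* if it gives probability at most $\kappa/H$ to MDPs that are not ordinary. A *crossing* at time $t$ consists of $h$ consecutive go actions from $s_t=z_0$. It is *cheap* if fewer than $h/2$ of its steps are Bayesian mistakes. The next lemma is the central step.

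**Lemma 6.** *For every algorithm and every $t$, the probability that $b_t$ is calm and there is a cheap crossing at time $t$ is at most $m^{-7}$.*

A PAC algorithm cannot wait for cheap crossings, because it must test the arms by a deadline. The proof of this uses a change of measure in the style of Mannor and Tsitsiklis (2004).

**Lemma 7.** *Let $n_1=\lfloor10^{-6}\kappa^{-2}\rfloor$, and suppose that the algorithm meets either PAC hypothesis of Theorem 2. Then for each $i$, conditional on $P$ being ordinary, arm $i$ is pulled at least $n_1$ times in the first $m^5$ steps with probability at least $0.8$.*

*Proof (of Theorem 2).* A $\mathrm{Beta}(n_0,n_0)$ variable is distributed as the median of $2n_0-1$ independent uniform variables. By Hoeffding's inequality,
$$\Pr(P\text{ is not ordinary})\le2Ke^{-2n_0\kappa^2}\le2/Z .$$
The posterior probability of this event is a martingale, and $\kappa/H\ge400/Z$. So all beliefs are calm except with probability $1/200$. By Lemma 6, the probability of a cheap crossing from a calm belief in the first $m^5$ steps is at most $1/m$.

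Given that $P$ is ordinary, Lemma 7 shows that the fraction of arms with fewer than $n_1$ pulls by that time has mean at most $0.2$. It therefore exceeds $2/3$ with probability at most $0.3$.

Hence, with probability at least $0.7-2/Z-1/200-1/m\ge2/3$, the first $m^5$ steps contain at least $Kn_1/3$ pulls and no cheap crossing. Every pull is preceded by its own crossing, and these crossings are disjoint. The number of Bayesian mistakes is at least
$$\frac{Kn_1h}6=\Omega\left(\frac{|S||A|H}{\kappa^2}\right)=\Omega\left(\frac{|S||A|H^3}{(\epsilon\ln m)^2}\right).\qquad\square$$

## 5. An Illustrative Domain

The mechanism can be computed exactly in a simplified corridor. Ignore discounting, and consider a single experiment of $h$ steps, each with gap $g\ge\epsilon$, that can be abandoned at no cost. Let $q_j$ be the probability of completing $j$ steps, let $y_j=\sum_{i=j+1}^hq_i$, and let $u=\epsilon/g$.

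The agent makes no mistake exactly when $y_j\le uq_j$ for all $j<h$. Since $q_j=y_{j-1}-y_j$, this forces
$$q_h\le u\,(1+1/u)^{-(h-1)}.$$
Equality is attained by continuing with probability $u/(1+u)$ at each step, and with probability $u$ at the last.

For an experiment of total cost $50\epsilon$, the best completion probabilities are as follows.

| Steps $h$ | Completion probability |
|---|---|
| 1 | $2\times10^{-2}$ |
| 5 | $6.8\times10^{-6}$ |
| 50 | $1.8\times10^{-15}$ |

The total cost is the same in every row. Only the number of opportunities to reconsider has changed.

## 6. Conclusion

We have characterized how near-Bayesian an agent can remain while it learns the true MDP. For priors of bounded support, sample complexity $m$ costs $\tilde\Theta(|S||A|H^3/(\epsilon\ln m)^2)$ Bayesian mistakes in the worst case, until $\ln m$ reaches about $H/(1+\epsilon)$ and the cost falls to zero.

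Three questions remain. Our algorithm uses exact Bayesian values, and we have not determined how much of the curve is attainable in polynomial time per step. The bounds do not match when $d$ is much larger than $H/(\epsilon\ln m)$. Finally, the lower bound uses a prior designed for the purpose, and the trade-off under the uniform Dirichlet prior may be milder.

## A. Technical Proofs

### A.1. Proof of Proposition 3

Let $\eta=1/(1+\alpha_0(x))$, and let $P^b$ be the mean model of $b$. BEB is greedy for
$$\tilde Q_b(x)=\min\{H,\ R(x)+2H^2\eta+\gamma P^b_x\tilde V_b\},\qquad \tilde V_b(s)=\max_a\tilde Q_b(s,a).$$

One observation at $x$ changes $\tilde V$ by at most $2H^2\eta$ in maximum norm. This is trivial if $2H\eta\ge1$. Otherwise, $P_x^bv$ changes by at most $H\eta$ for $v\in[0,H]^S$, and the bonus changes by at most $2H^2\eta^2\le H\eta$. The fixed point of a $\gamma$-contraction moves by at most $H$ times the sum of these changes.

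Writing $b'$ for the updated belief, we obtain
$$0\le\tilde Q_b(x)-R(x)-\gamma E\tilde V_{b'}(s')\le4H^2\eta .$$
The left inequality gives $\tilde V_b(s)\ge V^\star(b,s)$. The right one then gives $\ell_t\le4H^2E_t\sum_j\gamma^j\eta_{t+j}$.

Terms with $\eta_{t+j}\le\epsilon/(8H^3)$ contribute at most $\epsilon/2$. The $i$th visit to a pair has $\eta\le1/i$, so over the whole run the larger values of $\eta$ sum to at most $L=|S||A|(1+\ln(8H^3/\epsilon))$. Their contributions, summed over $t$, have expectation at most $4H^3L$. Each mistake requires a contribution exceeding $\epsilon/2$, which proves the bound. □

### A.2. Proof of Lemma 4

*Optimism.* For $\theta\le1/(2H)$, the derivative of $\hat P_xv+\theta\operatorname{Var}_{\hat P_x}(v)$ with respect to $v(s')$ is
$$\hat P_x(s')\big(1+2\theta(v(s')-\hat P_xv)\big)\ge0$$
on $[0,H]^S$. So the operator in (3) is monotone. By Tarski's theorem it has a greatest fixed point, which dominates every vector that the operator does not decrease.

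Let $\sigma$ and $\hat\sigma$ denote standard deviations under $P_x$ and $\hat P_x$. Optimizing over $\theta$ gives
$$\sqrt w\,\hat\sigma(v)+Hw\le B_x(v)\le2\sqrt w\,\hat\sigma(v)+4Hw .$$
By (4), the operator does not decrease $V_P^\star$. Hence $U:=\bar V-V_P^\star\in[0,H]^S$.

*One-step error.* Let $e(x)=|(\hat P_x-P_x)\bar V|+B_x(\bar V)$. For $x=(s,\pi(s))$,
$$\bar V(s)\le R(x)+e(x)+\gamma P_x\bar V,\qquad U(s)\le e(x)+\gamma P_xU. \tag{8}$$
For $v\in[0,H]^S$, the second line of (4) gives
$$|(\hat P_x-P_x)v|\le\sqrt{dw}\,\sigma(v)+dHw,\qquad \hat\sigma(v)^2\le2\sigma(v)^2+2dwH^2 .$$
The first bound follows by centering $v$ and applying Cauchy–Schwarz. The second follows from $\hat P_x(s')\le2P_x(s')+2w$. Splitting $\bar V=V_P^\star+U$, and using the first line of (4) and $\sigma(V_P^\star)\le\sigma(\bar V)+\sigma(U)$, we obtain
$$e(x)=O\big(\sqrt w\,\sigma(\bar V)+\sqrt{dw}\,\sigma(U)+dHw\big). \tag{9}$$

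*Summation.* Let $\tau$ be the smaller of $T$ and the first $j$ with $\sum_{i<j}1/(n(x_i)+1)\ge1$. Write $\Sigma[f]=E_P\sum_{j<\tau}\gamma^jf(x_j)$. Then $\Sigma[w]\le2\iota J$. Also $E_P\gamma^\tau\le J+\gamma^T\le2J$, because $J\ge1/(N+1)$.

Suppose that $v\in[0,H]^S$ satisfies $v(s)\le f(x)+\gamma P_xv$ with $f\ge0$. Then
$$\gamma\sigma(v)^2\le\gamma P_xv^2-(\gamma P_xv)^2\le\gamma P_xv^2-v(s)^2+2Hf(x).$$
Telescoping and using $\gamma\ge1/2$ gives $\Sigma[\sigma(v)^2]\le4H^2J+4H\Sigma[f]$.

Apply this to both inequalities in (8), and let $F=\Sigma[e]$. By (9) and Cauchy–Schwarz,
$$\begin{aligned}F&=O\Big(\sqrt{\iota J(H^2+HF)}+\sqrt{d\iota J(H^2J+HF)}+dH\iota J\Big)\\&=O\Big(H\sqrt{\iota J}+dH\iota J+\sqrt{dH\iota J\,F}\Big).\end{aligned}$$
Thus $F=O(H\sqrt{\iota J}+dH\iota J)$. Telescoping the first inequality in (8) gives $\bar V(s)-V_P^\pi(s)\le F+2HJ$, which proves (5).

*Settled states.* The probability of using an unknown pair within $T$ steps depends only on the transitions of pairs with $n(x)=N$. By (4), its values in $P$ and $\hat P$ differ by at most $T(\sqrt{d\iota/N}+d\iota/N)\le\rho$. This proves the claim for unsettled states. At a settled state $J\le3\rho+T/N\le4\rho$, so (5) is at most $\epsilon/(4H)$ by the choice of $N$. □

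### A.3. Proof of Lemma 5

By (2), $\lambda_j=g_j+\gamma E_j\lambda_{j+1}$. Let $W_j=\Delta+\min\{\lambda_j,\Delta\}\in[\Delta,2\Delta]$. For $j<\tau$,
$$\begin{aligned}E_jW_{j+1}&\le\Delta+\gamma E_j\lambda_{j+1}+(1-\gamma)\Delta\\&=W_j-g_j+\Delta/H\\&\le W_j\exp\big(1/H-g_j/(2\Delta)\big).\end{aligned}$$
So $W_j\exp(\sum_{i<j}g_i/(2\Delta)-j/H)$, stopped at $\tau$, is a supermartingale. It follows that
$$E\exp\Big(\sum_{j<\tau}\frac{g_j}{2\Delta}\Big)\le2e^{T/H}\le2e(N+1).$$
By Markov's inequality, the probability in question is at most $2e(N+1)N^{-4}\le N^{-2}$. □

### A.4. Proof of Lemma 6

For $j\le h$ we have $\gamma^j\ge1-j/H\ge1/2$. Let $G=\sum_{j<h}\gamma^j\ge H/6$. Discounted to the start of its payoff chain, arm $i$ earns $(p_i-1/2)G$ in expectation.

Suppose that $P$ is ordinary and $j\le h$. A path from $z_j$ straight to an arm pays at least $\kappa G$ in discounted tolls and earns at most $\kappa G$ in expectation. A path that leaves the corridor early earns nothing. Since returning to $z_0$ and staying there is free, $V_P^\star(z_j)=0$.

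All values are at most $H/2$. By (1), a calm belief therefore has $0\le V^\star(b,z_j)\le\kappa/2$ for $j\le h$. Corridor steps reveal nothing about the arms, so they preserve calmness. Hence go has gap at least $\kappa/2$ at each of $z_0,\dots,z_{h-1}$.

Condition on a history with $b_t$ calm and $s_t=z_0$. For $0\le j\le h$, let $I_j$ indicate that the first $j$ actions from time $t$ are all go, and let
$$Y_j=E_{t+j}\sum_{i=j}^hI_i .$$
For $j<h$ we have $E_{t+j}Y_{j+1}=Y_j-I_j$. If $I_j=0$, then $Y_j=0$. If $I_j=1$, then (2) and the bound on the gaps give $\ell_{t+j}\ge(\kappa/4)(Y_j-1)$.

Put $u=4\epsilon/\kappa=H/(100\ln m)\ge1$. If step $t+j$ is not a Bayesian mistake, then $Y_j\le1+u$, and so
$$E_{t+j}Y_{j+1}\le\frac u{1+u}\,Y_j .$$
Let $L_j$ count the steps among $t,\dots,t+j-1$ that are not mistakes. We have shown that $Y_j(1+1/u)^{L_j}$ is a supermartingale. It starts at no more than $h+1\le m$, and a cheap crossing has $Y_h=1$ and $L_h\ge h/2$. The probability of a cheap crossing is therefore at most
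$$m(1+1/u)^{-h/2}\le m\,e^{-h/(4u)}\le m^{-7},$$
where the last step uses $h\ge H/3$. □

### A.5. Proof of Lemma 7

Let $\mathcal O_i$ be the event that $p_i-1/2\in[24\kappa,25\kappa]$ and that every other arm is within $\kappa$ of $1/2$. We first check that
$$\Pr(\text{more than }m\text{ PAC mistakes}\mid\mathcal O_i)\le1/10. \tag{10}$$
This is immediate for an $(m,1/10)$-PAC algorithm. For the average-case hypothesis, note that the density of $p_i$ at its mode is at least $1$. Its density at $1/2+y$ is thus at least $(1-4y^2)^{n_0}\ge Z^{-10^4}$ for $|y|\le25\kappa$. Also $\kappa\ge1/Z$, and the other arms meet their condition with probability at least $1/2$. So $\Pr(\mathcal O_i)\ge10Z^{-C_0}$ for a suitable $C_0$, and (10) follows.

*The deadline.* Fix $P\in\mathcal O_i$. Making one trip to arm $i$ and then staying at $z_0$ shows that
$$V_P^\star(z_0)\ge\gamma^{3h}\cdot24\kappa G-2\kappa G\ge\kappa G\ge2\epsilon .$$
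Consider a time $t$ with $s_t=z_0$, and let $\tau$ be the delay until the next pull of arm $i$. Up to that pull, $P$ agrees with an ordinary MDP, in which no policy has positive value at $z_0$. Hence $V_P^{\mathcal A_t}(z_0)\le H\,E_P[\gamma^\tau\mid\mathcal F_t]$. If $t$ is not a PAC mistake, the left side is at least $\epsilon$, and so
$$\Pr\nolimits_P(\tau<T_0\mid\mathcal F_t)\ge\frac\epsilon{2H},\qquad T_0=\lceil H\ln(2H/\epsilon)\rceil .$$

Divide time into blocks of length $4h+T_0\le m^2$. Every block visits $z_0$ within its first $4h$ steps. Call a block *clean* if its first such visit is not a PAC mistake. A clean block contains a pull of arm $i$ with conditional probability at least $\epsilon/(2H)$.

The number of clean blocks that begin with fewer than $n_1$ pulls of arm $i$ therefore has mean at most $2Hn_1/\epsilon$. It exceeds $40Hn_1/\epsilon$ with probability at most $1/20$. Combining this with (10), conditional on $\mathcal O_i$, with probability at least $0.85$ the $n_1$th pull occurs within $m+40Hn_1/\epsilon\le m^3$ blocks, and so within $m^5$ steps.

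*Change of measure.* The prior conditioned on $\mathcal O_i$ and the prior conditioned on ordinariness differ only in the law of $p_i$. The event that $n_1$ pulls occur by the deadline is determined by the first $n_1$ outcomes of arm $i$, the outcomes of the other arms, and the algorithm's coins.

Any two values of $p_i$ under the two laws lie in $[1/4,3/4]$ and differ by at most $26\kappa$. Their Bernoulli divergence is thus at most $(16/3)(26\kappa)^2$. By Pinsker's inequality, the two probabilities of the event differ by at most
$$\sqrt{(8/3)\,n_1(26\kappa)^2}<0.05 .$$
The probability conditional on ordinariness is therefore at least $0.8$. □
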